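# Minimising Polyak–Łojasiewicz Functions Takes Θ(nκ log(1/ε)) Function Values, With or Without Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of function values needed to minimise a smooth Polyak–Łojasiewicz (PL) function is determined up to universal constants. In every dimension $n\ge1000$ and for every condition number $\kappa\ge2$, any randomised algorithm needs $\Omega(n\kappa\log(\Delta/\epsilon))$ exact values to reduce the optimality gap from $\Delta$ to $\epsilon$. The dimension need not grow with $\kappa$ or $1/\epsilon$. Under the proximal PL condition, the same order is attained on every closed convex set by a method that uses two values per iteration and carries a single vector between iterations. This method converges linearly to the optimal value, with no error floor.

## I. Introduction

A zeroth-order method sees only values of the cost function, so its natural measure of cost is the number of evaluations. The random search of Nesterov and Spokoiny [1] uses two evaluations per step to estimate one directional derivative.

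The PL inequality [2] and its proximal version [3] make global minimisation possible without convexity. Farzin and Shames [4] analysed random search under these conditions. They obtained an $\mathcal O(n\kappa/\epsilon)$ bound without constraints. With compact convex constraints they obtained convergence to a neighbourhood whose size depends on the variance of the oracle. Known remedies for this variance are large batches [5], a stored gradient estimate [6], [7], or a full finite-difference gradient at every step. The last of these, combined with [3], costs $\mathcal O(n\kappa\log(1/\epsilon))$ evaluations.

To our knowledge, no matching lower bound has been published. Yue, Fang and Lin [8] proved that $\Omega(\kappa\log(1/\epsilon))$ gradients are needed in high dimension. Such a bound cannot simply be multiplied by $n$, since a method need not reconstruct gradients. For exact values, Wu et al. [9] obtained $\Omega(n\sqrt\kappa)$ for strongly convex functions when $n$ is large relative to $\kappa$. The closest result is that of Xia and Yuan [10]. They showed that finding an $\epsilon$-stationary point takes $\Omega(n\epsilon^{-2})$ values when $n\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Fixed-dimensional first-order bounds for stationary points appear in [11], [12].

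This paper settles the complexity of both problems studied in [4]. The main result is the joint lower bound $\Omega(n\kappa\log(\Delta/\epsilon))$, which shows that random search is optimal. We also show that keeping the point *before* projection as the state removes the constrained error floor, without batches or a stored gradient.

Section II contains the background and Section III the problems. Section IV proves the results, Section V works through an example, and Section VI concludes.

## II. Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $s_+=\max\{s,0\}$. Throughout, $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $0<l\le L$, and $\kappa=L/l$.

**Definition 1 (PL functions).** The function $f$ is $l$-PL if $\frac12\|\nabla f(x)\|^2\ge l(f(x)-f^*)$ for all $x$, where $f^*=\min f$.

**Definition 2 (Proximal PL functions [3]).** Let $\mathcal X$ be closed, let $f^*=\min_{\mathcal X}f$, and put
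$$Q(x,a)=-2a\min_{y\in\mathcal X}\Big\{\langle\nabla f(x),y-x\rangle+\frac a2\|y-x\|^2\Big\}.$$
The function $f$ is proximal $l$-PL on $\mathcal X$ if $\frac12Q(x,L)\ge l(f(x)-f^*)$ for all $x\in\mathcal X$.

For $u\sim\mathcal N(0,I_n)$, the random oracle of [1] is $g_\mu(x)=\mu^{-1}(f(x+\mu u)-f(x))u$. Gaussian integration by parts gives $E g_\mu(x)=E\nabla f(x+\mu u)$. Together with Taylor's bound, this yields
$$\|Eg_\mu(x)-\nabla f(x)\|\le\mu L\sqrt n,\qquad \|g_\mu(x)-\langle\nabla f(x),u\rangle u\|\le\tfrac12\mu L\|u\|^3. \tag{1}$$

Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $\min\{\sigma,1-\sigma\}\le\sigma'\le3/2$.

A closed ball $B$ has centre $o(B)$ and radius $w(B)$. Its *core* is the concentric ball of half the radius, and the rest of $B$ is its *shell*. The function
$$\chi_B(y)=\sigma\big(2\|y-o(B)\|/w(B)-1\big)$$
is $0$ on the core and $1$ outside $B$. It satisfies
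$$\|\nabla\chi_B\|\ge\frac{2}{w(B)}\min\{\chi_B,1-\chi_B\}. \tag{2}$$
For $s\in[0,1]$, the ball $(1-s)B+sB'$ has the interpolated centre and radius.

## III. Problems of Interest

The unconstrained problem is
$$\min_{x\in\mathbb R^n}f(x),\qquad f\text{ is }l\text{-PL}. \tag{3}$$
The constrained problem is
$$\min_{x\in\mathcal X}f(x),\qquad f\text{ is proximal }l\text{-PL on }\mathcal X, \tag{4}$$
where $\mathcal X$ is closed and convex, possibly unbounded.

An algorithm is given $n,L,l,\Delta,\epsilon,\mathcal X$ and a feasible point $\bar x$ with $f(\bar x)-f^*\le\Delta$. It queries exact values of $f$ anywhere in $\mathbb R^n$ and returns a feasible point $\hat x$. Its decisions are arbitrary measurable functions of a random seed and the previous answers. It *succeeds* if $f(\hat x)-f^*\le\epsilon$.

The *complexity* of a problem is the least query budget with which some algorithm succeeds with probability at least $1/2$ on every instance.

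## IV. Main Results

### A. Unconstrained Problem

**Theorem 1.** There is a universal $c>0$ with the following property. Let $n\ge1000$, $\kappa\ge2$ and $0<\epsilon\le\Delta/32$. For every algorithm that makes at most $c\,n\kappa\log(\Delta/\epsilon)$ queries, there is an instance of (3) on which it succeeds with probability at most $1/4$.

One coordinate of the hard function acts as time. The function decreases with time inside a hidden moving well and increases with time elsewhere. Following one move costs $\Omega(n)$ queries, because each value gives only one linear measurement of the direction of the move. Hidden paths running against a background slope go back to [13], [14], and the linear-measurement accounting is also used in [10].

The difficulty is that the well keeps getting deeper, and smoothness forces a deep well to be wide and slow. We therefore leave the accumulated depth in a stationary well, while a much narrower one moves quickly inside it. From time to time the narrow well absorbs that depth and carries it to a new hidden location. Applied recursively, this gives $\Omega(\kappa)$ moves for each constant-factor reduction of the gap.

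**The time tree.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix an integer $k_0\ge1000$ and put
$$K=2^{k_0},\qquad p=\lceil k_0/30\rceil,\qquad k_{j+1}=\lfloor0.9k_j\rfloor.$$
Let $J\ge1$ be the first index with $k_J<1000$, so that $k_J\ge900$.

For $m\ge0$, *epoch* $m$ is the interval $[-2^{-m},-2^{-m-1})$. Its length scales are
$$\lambda_{-1}=2^{p-m},\qquad \lambda_j=2^{-m-1+k_j-k_0}\quad(j\ge0).$$
Lemma 5 in the Appendix collects the inequalities between these scales.

Epochs are the *nodes* of level $0$. A node of level $j<J$ is an interval of length $\lambda_j$, which we cut into half-open pieces of length $\lambda_{j+1}$. The first piece is its *shrink slot*. The last two are its *transfer slot* and its *move slot*, in that order. The remaining pieces are its children, of level $j+1$. Nodes of level $J$ are *leaves*, and a leaf is its own move slot. The slots partition $[-1,0)$. Let $\Lambda$ be the number of leaves in an epoch.

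A *family* is either the set of children of a node or a block of epochs $ep,\dots,ep+p-1$ with $e\ge0$. A family contains a time or a leaf if one of its members does. The scales $\lambda_j$ attached to a node are always those of its epoch.

**The hidden balls.** Let $d=\lfloor(n-1)/4\rfloor$, and fix four mutually orthogonal $d$-dimensional subspaces of $\mathbb R^{n-1}$. Assign one of them, $\mathcal E_v$, to each node $v$, according to the parities of its level and of its position in its family. Choose independent uniform unit vectors $\theta_v\in\mathcal E_v$.

Each node has a source ball $S_v$, a target ball $T_v$, and a host ball $H_v$ shared by its family. The target has centre
$$o(T_v)=o(H_v)+\tfrac14w(H_v)\theta_v.$$
The remaining data are as follows.

- *Epochs.* The ball $S_0$ has centre $0$ and the radius $\lambda_2$ of epoch $0$, and $S_m=T_{m-1}$ for $m\ge1$. The family beginning at epoch $ep$ has host $S_{ep}$. Its targets have radius $2^{-p}w(S_{ep})$.
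- *Children of level $j\ge1$.* The children of a node $P$ have host $S_P$, and their sources and targets have radius $\lambda_{j+2}$. The first source is concentric with $S_P$. Each later source is the preceding target.

The host of an epoch has radius in $[\lambda_2,2^p\lambda_2]$, and its source and target have radii in $[2^{-p}\lambda_2,\lambda_2]$. Lemma 5(a) therefore gives, for every node $v$ of level $j$,
$$w(S_v),w(T_v)\in[\lambda_{j+3},\lambda_{j+2}],\qquad w(H_v)\le\lambda_{j+1},\qquad \frac{w(T_v)}{w(H_v)}\le2^{-k_j/30}. \tag{5}$$
In particular, $T_v$ lies in the interior of the core of $H_v$.

**The wells.** A *well* is a pair $(B,a)$ consisting of a ball and a depth $a\ge0$. At each time $t\in[-1,0)$ there is a finite list of wells, and the last one is called *active*. At $t=-1$ the list consists of $(S_0,1)$. The active depth grows at rate $2$, in addition to the changes below.

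When node $v$ begins, the active ball is $S_v$. In a slot $[t_0,t_0+\lambda)$, write $s=\sigma((t-t_0)/\lambda)$. Let $v'$ and $v''$ be the first and last children of $v$.

1. *Shrink.* The active well $(S_v,a)$ is replaced by $(S_v,a-w(S_v))$, followed by a new active well of depth $w(S_v)$. The active ball is $(1-s)S_v+sS_{v'}$.
2. The children are run in order. Afterwards the active ball is $T_{v''}$, and it is preceded by a well $(S_v,\bar a)$.
3. *Transfer.* The depth of $S_v$ becomes $(1-s)\bar a$, and $s\bar a$ is added to the active depth. At the end of the slot $S_v$ is deleted. There is one exception: if $v$ is the first epoch of a family, nothing is transferred and $S_v$ stays as a *permanent* well.
4. *Move.* The active ball is $(1-s)T_{v''}+sT_v$.

A leaf performs only a move, with active ball $(1-s)S_v+sT_v$. All depths and radii are deterministic. The lists have three properties.

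**(P1)** Each ball lies in the interior of the core of its predecessor, except in a shrink slot, where the last two balls are concentric and nested. This follows from (5) and the convexity of cores.

**(P2)** Let $v$ have level $j$. From the start of $v$, and as long as $S_v$ is listed, the total depth of $S_v$ and the wells after it is at most $3\lambda_{j-1}$. The same bound holds for the active depth in the move slot of $v$.

Indeed, until the transfer of a node $P$, the wells after $S_P$ have total depth
$$w(S_P)+2\cdot(\text{time since }P\text{ began}). \tag{6}$$
If $S_P$ is permanent, this holds for all later $t<0$. For $j\ge1$, apply (6) to the parent of $v$. For an epoch $m\ge1$, apply it to the last epoch $ep<m$. For epoch $0$, use that the total depth is $2t+3\le3$.

**(P3)** Let $\nu\ge0$ be the rate at which depth is being transferred. The active well $(B,a)$ satisfies $a/w(B)\ge\max\{1,\nu\}$.

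The bound $a\ge w(B)$ holds initially and after each split, and shrinks and leaf moves preserve it. In the last two slots of a non-leaf node of level $j$, (6) gives $a\ge\lambda_j\ge w(B)$. In particular, step 1 never creates a negative depth. During a transfer, $w(B)=\lambda_{j+3}$ and $\nu\le4.5\lambda_{j-1}/\lambda_{j+1}$, so Lemma 5(c) gives $\nu\le a/w(B)$.

**The function.** For $t<-1$, let the list consist of $(S_0,(t+2)_+^2)$. Let $\bar a_e$ be the depth of the permanent well $S_{ep}$, and put $G=\sum_{e\ge0}\bar a_e\chi_{S_{ep}}$. By (6), $\sum_e\bar a_e=3$. Define
$$\varphi(t,y)=\begin{cases}-t+\sum_{(B,a)\text{ listed at }t}a\chi_B(y),&t<0,\\ t+G(y),&t\ge0,\end{cases}$$
and
$$\Phi=\varphi^2+(2t-\varphi)_+^2+K\Gamma^2,\qquad \Gamma(y)=\big(\|y\|-w(S_0)/2\big)_+.$$

The permanent balls shrink to a point $y^*$. We have $\varphi\ge|t|$, $\Phi(-1,0)=1$ and $\min\Phi=\Phi(0,y^*)=0$. Lemma 5(b) with $j=m=0$ also gives $Kw(S_0)^2\ge1$.

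The next two lemmas hold for every choice of the vectors $\theta_v$.

**Lemma 1.** The gradient of $\Phi$ is $C_1K$-Lipschitz, for a universal constant $C_1$.

*Proof.* Let $\Omega$ be the complement of the half-line $\{(t,y^*):t\ge0\}$.

Splitting a well, or deleting one of depth zero, does not change $\varphi$. At a slot boundary, both one-sided time derivatives equal $-1+2\chi_B$, where $B$ is the active ball. Moreover, $\varphi=t+G(y)$ whenever $t\ge-2^{-ep}$ and $y\notin S_{ep}$. Hence $\varphi$ has a locally Lipschitz gradient on $\Omega$. By (P2) and the continuity of $G$, it is continuous everywhere.

We claim that, almost everywhere,
$$\|\nabla\varphi\|^2+\varphi\|\nabla^2\varphi\|\le CK\quad(t<0),\qquad \|\nabla G\|^2+G\|\nabla^2G\|\le CK. \tag{7}$$

Let $t$ lie in a slot of $v$. Call a well *current* if it is active, or if it is $S_v$ and the slot is a shrink or transfer slot. Every other well has constant ball and depth, and is either permanent or the source of an ancestor of $v$.

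If $y$ lies in a current ball, then by (P1) all other $\chi_B$ vanish nearby. Otherwise $\varphi$ is locally $t$ plus a constant plus at most one stationary term $a\chi_B$, with $y$ in the closure of the shell of $B$.

So either $\varphi$ is locally $t$ plus a constant, or it is $\pm t$ plus a constant plus at most two terms $a\chi_B$ belonging to a single node, say of level $j$. In the latter case (5) and (P2) give
$$w(B)\ge\lambda_{j+3},\qquad a\le3\lambda_{j-1},\qquad \varphi\le2\lambda_0+3\lambda_{j-1}.$$
The slots of that node have length at least $\lambda_{j+1}$, and within them centres and radii change by at most $\lambda_{j+1}$. Their velocities are thus at most $C$ and their accelerations at most $C/\lambda_{j+1}$. Also $|a'|\le C\lambda_{j-1}/\lambda_{j+1}$ and $|a''|\le C\lambda_{j-1}/\lambda_{j+1}^2$. The chain rule gives
$$\|\nabla\varphi\|\le C\lambda_{j-1}/\lambda_{j+3},\qquad \|\nabla^2\varphi\|\le C\lambda_{j-1}/\lambda_{j+3}^2.$$
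Lemma 5(b) now proves the first bound in (7) for $-1\le t<0$. The same estimate for permanent wells proves the second. For $-2\le t<-1$, use $\varphi\le3$ and $w(S_0)^{-2}\le K$. For $t<-2$ we have $\varphi=-t$.

The gradient of $\Gamma^2$ is $2$-Lipschitz. For $t<0$ we have $\Phi=\varphi^2+K\Gamma^2$, so (7) gives $\|\nabla^2\Phi\|\le CK$. For $t\ge0$,
$$\Phi=A(t,G)+K\Gamma^2,\qquad A(t,G)=(t+G)^2+(t-G)_+^2.$$
The function $A$ has bounded second derivatives and $0\le\partial_GA\le4G$, so (7) gives the same bound.

Thus $\nabla\Phi$ is $CK$-Lipschitz along segments in $\Omega$. Such segments are dense among all segments because $n\ge3$. Since $\Phi$ is continuous, the conclusion extends to $\mathbb R^n$. ∎

**Lemma 2.** The function $\Phi$ is $c_1$-PL, for a universal constant $c_1>0$.

*Proof.* By (P1), at any $y$ the nonzero vectors among $\nabla\Gamma$ and the listed $\nabla\chi_B$ all point in the same direction. The same holds for $\nabla\Gamma$ and $\nabla G$. For $t<0$ it follows that
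$$\|\nabla\Phi\|^2\ge4\varphi^2\|\nabla\varphi\|^2+4K^2\Gamma^2, \tag{8}$$
so the PL inequality holds wherever $\|\nabla\varphi\|\ge c$.

Let $t\in[-1,0)$ lie in a slot of $v$. Let $(B,a)$ be the active well and put $\chi=\chi_B(y)$. Then
$$\partial_t\varphi=Z+a\,\partial_t\chi_B,\qquad Z=-1+2\chi+\nu(\chi-\chi_{S_v}(y)).$$
The last term of $Z$ lies in $[0,\nu\chi]$. Since velocities are bounded,
$$|a\,\partial_t\chi_B|\le Ca\|\nabla_y\chi_B\|\le C\|\nabla_y\varphi\|.$$
If $(2+\nu)\chi\le1/2$ or $\chi\ge3/4$, then $|Z|\ge1/2$, and hence $\|\nabla\varphi\|\ge c$. Otherwise $\min\{\chi,1-\chi\}\ge1/(4+2\nu)$. By (P3), $a/w(B)\ge(2+\nu)/3$, so (2) gives $\|\nabla_y\varphi\|\ge1/3$.

Next let $t<-1$. If $t\le-2$ or $\chi_{S_0}(y)\le1/4$, then $\partial_t\varphi\le-1/2$. Otherwise $\varphi\le3$ and $\Gamma\ge w(S_0)/7$. In that case $K\Gamma^2\ge1/49$, so $\Phi\le CK\Gamma^2$ and (8) again suffices.

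Finally, at points of $\Omega$ with $t\ge0$, we have $(\partial_t\Phi)^2\ge4A$ and $\|\nabla_y\Phi\|\ge2K\Gamma$. The remaining half-line follows by continuity. ∎

We now describe what a query can reveal. Fix a leaf $i$, called the *pointer*. Call $\theta_v$ *revealed* if $v$ ends no later than $i$ begins. A quantity is *known* if it is determined by the pointer, the query and the revealed vectors. Put $\delta_v=8w(T_v)/w(H_v)$.

**Lemma 3.** Let the pointer $i$ lie in epoch $m$, and let $(t,y)$ be a query.

(a) If $t$ precedes $i$, then $\Phi(t,y)$ is known.

(b) If $t\in i$, then $\Phi(t,y)$ is determined by known quantities and one inner product $\langle z,\theta_i\rangle$, with $z\in\mathcal E_i$ known.

(c) If $t$ follows $i$, there are a known node $v$ and a known vector $z\in\mathcal E_v$ such that $\theta_v$ is unrevealed, the family of $v$ contains $i$, and $\Phi(t,y)$ equals a known value whenever $\|z-\theta_v\|>\delta_v$.

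In (a), in (b), and in (c) when $\|z-\theta_v\|>\delta_v$, we have $\Phi(t,y)\ge4^{-m-1}$.

*Proof.* The vector $\theta_v$ is first used in the last slot of $v$. This proves (a). It also shows that the sources and hosts of all nodes containing $i$ are known.

In (b), only the active ball is unknown. Its centre is $o+\alpha\theta_i$ with $o$ and $\alpha$ known. Since $\|\theta_i\|=1$, the distance from $y$ to this centre is determined by $\langle y-o,\theta_i\rangle$.

For (c), we find a ball $B'=(1-s)T_{v_1}+sT_{v_2}$ containing every unknown ball that enters $\varphi(t,\cdot)$. One of three cases occurs.

- A family contains $i$ and $t$ in different members. Let $v_2$ be the member containing $t$, and let $v_1$ be its predecessor.
- The time $t$ lies in the transfer or move slot of a node containing $i$. Let $v_2$ be that node, and let $v_1$ be its last child.
- The time $t$ follows the family of epochs containing $i$. Let $v_1$ be the last epoch of that family and put $s=0$, so that $v_2$ is not needed.

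In the first two cases, $s$ is the interpolation parameter if $t$ is in the move slot of $v_2$, and $s=0$ otherwise. The containment follows from (P1) and the definition of a move. The nodes $v_1,v_2$ have unrevealed vectors, known hosts and orthogonal subspaces, and their families contain $i$.

Give $v_1$ and $v_2$ the weights $1-s$ and $s$. Let $v$, with weight $\pi$, be the one for which weight times target radius is larger. Then $w(B')\le2\pi w(T_v)$. Put
$$o=(1-s)\,o(H_{v_1})+s\,o(H_{v_2}),\qquad z=\frac{4\,\mathrm{Proj}_{\mathcal E_v}(y-o)}{\pi\,w(H_v)}.$$
If $y\in B'$, projecting onto $\mathcal E_v$ gives $\|z-\theta_v\|\le\delta_v$. So if $\|z-\theta_v\|>\delta_v$, every unknown $\chi_B(y)$ equals $1$, and $\Phi(t,y)$ has a known value.

It remains to bound the value. If $t$ is in or before epoch $m$, then $\varphi\ge|t|\ge2^{-m-1}$. If $t$ is later and $y\notin B'$, then $y$ lies outside all balls that follow the host of epoch $m$. By (6) their total depth is at least $2^{-m}$, so $\varphi\ge2^{-m}$. ∎

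*Proof of Theorem 1.* Suppose first that $k_0=\lfloor\log_2(c_1\kappa/C_1)\rfloor$ is at least $1000$. Set
$$f(x)=\Delta\,\Phi\big((-1,0)+\beta(x-\bar x)\big),\qquad \beta^2=L/(C_1K\Delta).$$
By Lemmas 1 and 2, this is an instance of (3) for every choice of the $\theta_v$. Let $M$ be the largest integer with $4^{-M}>\epsilon/\Delta$, and let $b=\lfloor d/16\rfloor$. Treat the output as one more query, and continue with dummy queries afterwards.

*Step 1: bookkeeping.* Start the pointer at the first leaf. Process each query in rounds, according to Lemma 3.

- In case (a), answer the query.
- In case (b), *measure* $\langle z,\theta_i\rangle$ and answer.
- In case (c), decide whether $\|z-\theta_v\|\le\delta_v$. If $v=i$, do this by measuring $\langle z,\theta_i\rangle$. If $v\ne i$, use a yes/no *test*. If the inequality fails, answer. If it holds, declare a *hit*, move the pointer to the first leaf after $v$, and begin a new round for the same query.

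When $b$ queries have been answered with the pointer at $i$, call $i$ *complete* and advance the pointer by one leaf. Stop when the pointer leaves the first $M$ epochs.

All answers are true values of $\Phi$ and are at least $4^{-M}$. At most $b$ rounds take place at each position of the pointer. An unrevealed vector influences the process only through its own tests and measurements.

*Step 2: hits by tests.* Fix a node $v$ of level $j$, and condition on the seed and on all vectors other than $\theta_v$. Until $\theta_v$ is hit, measured or revealed, the run agrees with the run in which every test of $v$ returns "no". That run does not depend on $\theta_v$.

The node $v$ is tested only while the pointer is in its family, and only before any measurement of $\theta_v$. By Lemma 5(d), it is tested at most $b2^{2k_j}$ times. By (5) and $k_j\ge900$, we have $2\delta_v\le2^{-k_j/40}$. Lemma 6(a) gives
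$$\Pr(\text{some test hits }v)\le b\,2^{2k_j-k_j(d-1)/40}.$$

*Step 3: incomplete leaves.* Fix a leaf $i$ in the first $M$ epochs. It can be incomplete only if a test hits a member of a family containing $i$, or a measurement hits $i$ itself.

There is one such family at each level $j$, and it has at most $2^{2k_j}$ members. The $k_j$ are distinct integers and $d\ge249$, so the first event has probability at most
$$d\sum_{k\ge900}2^{4k-k(d-1)/40}\le d\sum_{k\ge900}2^{-kd/120}<\frac1{24}.$$

If no test hits $i$, its measurements agree with those of the run in which all its tests return "no". Given the seed and the other vectors, these are at most $b$ adaptive linear measurements of $\theta_i$. Since $\delta_i\le1/2$, Lemma 6(b) bounds the probability of a hit by $4b/(3d)\le1/12$.

Thus each leaf is incomplete with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the $M\Lambda$ leaves are complete. On this event the first $bM\Lambda/2$ queries all satisfy $f-f^*>\epsilon$.

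An algorithm with at most $bM\Lambda/4$ queries therefore succeeds with probability at most $1/4$ on the random instance, and hence on some fixed instance. Finally, $b\ge cn$, $M\ge c\log(\Delta/\epsilon)$, and $\Lambda\ge c\kappa$ by Lemma 5(d).

*Step 4: bounded $\kappa$.* In the remaining case $2\le\kappa\le C$, so it suffices to prove a bound of $cn\log(\Delta/\epsilon)$.

Fix a small universal $\eta\in(0,1/4)$, and let $\theta_1,\theta_2,\dots$ be independent uniform unit vectors in $\mathbb R^n$. Let $B_i\subset\mathbb R^n$ have radius $w_i=(\eta/2)^{i-1}$ and centre $o_i$, where $o_1=0$ and $o_{i+1}=o_i+\eta w_i\theta_i$. Each ball lies in the core of the previous one. Put
$$\Psi(x)=\tfrac12\|x\|^2+\tfrac12\sum_{i\ge1}(1-\chi_{B_i}(x))\big(\|x-o_{i+1}\|^2-\|x-o_i\|^2\big).$$

The series converges in $C^1$. The Hessian of its $i$th term has norm at most $C\eta$ and is supported on the shell of $B_i$. These shells are disjoint. For small $\eta$, the function $\Psi$ is therefore $\frac23$-strongly convex with a $\frac43$-Lipschitz gradient, and it rescales to an instance of (3) with starting point $0$.

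On the core of $B_i$ outside $B_{i+1}$ we have $\Psi(x)=\frac12\|x-o_{i+1}\|^2$. Hence $\Psi(0)=\eta^2/2$, and the minimum is $0$, attained at $\lim o_i$. For $x\notin B_{i+1}$, strong convexity gives
$$\Psi(x)\ge w_{i+1}^2/12=\Psi(0)(\eta/2)^{2i-2}/24.$$
Let $M$ be the largest integer with $(\eta/2)^{2M-2}/24>\epsilon/\Delta$. Then $M\ge c\log(\Delta/\epsilon)$.

Run a pointer over $i=1,\dots,M$ with $b=\lfloor n/16\rfloor$, revealing $\theta_1,\dots,\theta_{i-1}$ at position $i$. For a query $x$, measure $\langle z,\theta_i\rangle$ with $z=(x-o_i)/(\eta w_i)$. This determines $\Psi(x)$ unless $x\in B_{i+1}$, that is, unless $\|z-\theta_i\|\le1/2$. In that case declare a hit and advance the pointer. By Lemma 6(b), each position is incomplete with probability at most $1/12$. Markov's inequality finishes the proof as in Step 3. ∎

**Remark 1 (Comparison with stationary-point bounds).** Take $l=16\gamma^2/\Delta$. A point with $\|\nabla f\|\le\gamma$ then has gap at most $\Delta/32$. For $L\Delta\ge32\gamma^2$, Theorem 1 thus implies the exact-value bound $\Omega(nL\Delta/\gamma^2)$ of [10] for smooth functions, in every dimension $n\ge1000$.

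### B. Constrained Problem

At a constrained minimiser the gradient need not vanish, so the variance of $g_\mu$ need not vanish either. A point $z$ outside $\mathcal X$ encodes both a feasible point $x=\mathrm{Proj}_{\mathcal X}(z)$ and a normal vector $z-x$. The following method uses this normal vector to cancel the persistent part of the gradient.

**Algorithm 1.** Input: $z_0\in\mathbb R^n$, $\mu>0$ and $N$. Set
$$h=\frac1{12(n+2)L},\qquad \rho=\frac1{48(n+2)\kappa},\qquad \mu_k=\mu(1-2\rho)^{k/2}.$$
For $k=0,\dots,N-1$:

1. Compute $x_k=\mathrm{Proj}_{\mathcal X}(z_k)$ and draw $u_k\sim\mathcal N(0,I_n)$.
2. Set
$$z_{k+1}=z_k-h\left[\frac{f(x_k+\mu_ku_k)-f(x_k)}{\mu_k}+2L\langle z_k-x_k,u_k\rangle\right]u_k.$$

Return $x_N=\mathrm{Proj}_{\mathcal X}(z_N)$.

For $\mathcal X=\mathbb R^n$ this is the random search of [1]. For the analysis, let $x=\mathrm{Proj}_{\mathcal X}(z)$ and define
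$$R(z)=\nabla f(x)+2L(z-x),\qquad V(z)=L\|z-x\|^2+\max_{\xi\in\mathbb R^n}\{f(\xi)-L\|\xi-z\|^2\}.$$

The map $R$ is Robinson's normal map [15], which was used for stochastic gradient methods in [16]. The function $V$ is the forward–backward envelope [17] after a change of variables. For convex $f$, related coordinate updates of splitting operators are studied in [18].

**Lemma 4.** For every $z$, with $R=R(z)$,
$$\frac{\|R\|^2}{6L}\le V(z)-f(x)\le\frac{\|R\|^2}{2L},\qquad V(z)-f^*\le\frac{\|R\|^2}{l}. \tag{9}$$
Moreover, there is a vector $D$ with $\langle D,R\rangle\ge\frac23\|R\|^2$ and $\|D\|\le2\|R\|$ such that
$$V(z')\le V(z)+\langle D,z'-z\rangle+2L\|z'-z\|^2\quad\text{for all }z'. \tag{10}$$

*Proof.* The function $\psi(\xi)=f(\xi)-L\|\xi-z\|^2$ is $L$-strongly concave with a $3L$-Lipschitz gradient. Let $\xi(z)$ be its maximiser. Since $\nabla\psi(x)=R$ and $V(z)-f(x)=\psi(\xi(z))-\psi(x)$, the first part of (9) follows.

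For $y\in\mathcal X$ we have $\langle z-x,y-x\rangle\le0$, so $\langle\nabla f(x),y-x\rangle\ge\langle R,y-x\rangle$. Hence $Q(x,L)\le\|R\|^2$ and $f(x)-f^*\le\|R\|^2/(2l)$. Since $l\le L$, this gives the second part of (9).

Put $D=2L(\xi(z)-x)$. Cocoercivity of $-\nabla\psi$ gives $\langle D,R\rangle\ge\frac23\|R\|^2$, and strong concavity gives $\|D\|\le2\|R\|$.

The identity $\nabla f(\xi(z))=2L(\xi(z)-z)$ shows that $\xi(\cdot)$ is $2$-Lipschitz. The maximum in the definition of $V$ therefore has the $2L$-Lipschitz gradient $\nabla f(\xi(z))$. Adding its quadratic upper bound to $L\,\mathrm{dist}(z',\mathcal X)^2\le L\|z'-x\|^2$ proves (10). ∎

**Theorem 2.** For problem (4) and every $N\ge0$, Algorithm 1 satisfies
$$Ef(x_N)-f^*\le(1-\rho)^N\Big(V(z_0)-f^*+8\kappa L(n+2)^2\mu^2\Big).$$

*Proof.* Write the update as $z_{k+1}=z_k-h\hat R$. Condition on $z_k$ and put $R=R(z_k)$. We use (1) together with $E\langle R,u\rangle^2\|u\|^2=(n+2)\|R\|^2$ and $E\|u\|^6\le(n+2)^3$. These give
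$$\|E\hat R-R\|\le\mu_kL\sqrt n,\qquad E\|\hat R\|^2\le2(n+2)\|R\|^2+\tfrac12\mu_k^2L^2(n+2)^3.$$
By Lemma 4 and the choice of $h$,
$$EV(z_{k+1})\le V(z_k)-\frac h3\|R\|^2+2h\mu_kL\sqrt n\,\|R\|+\frac h{12}\mu_k^2L^2(n+2)^2.$$
Now $2\mu_kL\sqrt n\|R\|\le\|R\|^2/12+12n\mu_k^2L^2$ and $8n\le(n+2)^2$. Therefore
$$EV(z_{k+1})\le V(z_k)-\frac h4\|R\|^2+\frac{L(n+2)}6\mu_k^2.$$
Since $hl/4=\rho$, inequality (9) yields
$$EV(z_{k+1})-f^*\le(1-\rho)(V(z_k)-f^*)+\frac{L(n+2)}6\mu_k^2.$$
Take total expectations and iterate, using
$$\sum_{k<N}(1-\rho)^{N-1-k}(1-2\rho)^k\le(1-\rho)^N/\rho.$$
The result follows because $f(x_N)\le V(z_N)$. ∎

**Corollary 1 (Complexity and parameter selection).** For $n\ge1000$, $\kappa\ge2$ and $0<\epsilon\le\Delta/32$, problems (3) and (4) both have complexity
$$\Theta\big(n\kappa\log(\Delta/\epsilon)\big).$$
For (4), this remains true when only compact convex sets are allowed.

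*Proof.* For the upper bound, take $\mu^2=\Delta/(9\kappa L(n+2)^2)$. With $n+1$ values, forward differences of step $\mu$ give a vector $\nabla f(\bar x)+r$ with $\|r\|\le\mu L\sqrt n/2$. Put
$$\bar z=\bar x-\nabla f(\bar x)/(2L),\qquad z_0=\bar z-r/(2L).$$
Then $\xi(\bar z)=\bar x\in\mathcal X$, so $V(\bar z)\le f(\bar x)$. By (9), the vector $D$ at $\bar z$ satisfies $\|D\|^2\le24L\Delta$. Inequality (10) then gives $V(z_0)-f^*\le2\Delta+2\|r\|^2/L$.

Theorem 2 now yields $Ef(x_N)-f^*\le3\Delta(1-\rho)^N$. By Markov's inequality,
$$N=\lceil48(n+2)\kappa\log(6\Delta/\epsilon)\rceil$$
iterations suffice. Taking $\mathcal X=\mathbb R^n$ covers (3).

The lower bound for (3) is Theorem 1. For compact sets, note that $\Phi$ and $\Psi$ have nonnegative outward derivatives on every face of $[-4,4]^n$. Let $\mathcal X$ be the correspondingly rescaled cube. The $j$th coordinate of $x-\nabla f(x)/L$ is nondecreasing in the $j$th coordinate of $x$, so this map sends $\mathcal X$ into itself. Thus $Q(x,L)=\|\nabla f(x)\|^2$ on $\mathcal X$. The cube contains the starting point and the minimiser, so the hard functions are also instances of (4). ∎

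**Remark 2 (Nonconvex sets).** In Theorem 2, convexity of $\mathcal X$ is used only to bound $Q$. For any closed set and any nearest point $x$, we have $\langle z-x,y-x\rangle\le\frac12\|y-x\|^2$ for $y\in\mathcal X$. This gives $Q(x,4L)\le2\|R\|^2$. So Theorem 2 holds on every closed set, with $l/2$ in place of $l$, provided $\frac12Q(x,4L)\ge l(f(x)-f^*)$ on $\mathcal X$.

## V. A Worked Example

This example is computed in closed form. It shows that no deterministic choice of step sizes and smoothing parameters makes the projected scheme of [4] converge linearly in expectation.

Let $f(\alpha,\beta)=\alpha+\beta^2/2$ on $\mathcal X=[0,1]\times\mathbb R$, and start at $(0,1)$. Here $L=1$, $f^*=0$ and $\frac12Q=\alpha-\alpha^2/2+\beta^2/2$, so we may take $l=1/2$.

For the update $x_{k+1}=\mathrm{Proj}_{\mathcal X}(x_k-h_kg_{\mu_k}(x_k))$ with direction $u=(u_1,u_2)$, the second coordinate obeys
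$$\beta_{k+1}=(1-h_ku_2^2)\beta_k-h_k(u_1u_2+\mu_ku_2^3/2).$$
The product of the two terms has mean zero. Hence $m_k=E\beta_k^2$ satisfies
$$m_{k+1}\ge(1-h_k)^2m_k+h_k^2\ge\frac{m_k}{1+m_k}.$$
It follows that $Ef(x_N)\ge1/(2N+2)$.

For Algorithm 1 with $z_0=(0,1)$ and $\mu=1/32$, inequality (9) and Theorem 2 give $Ef(x_N)\le2(1-1/384)^N$. An expected gap of $10^{-12}$ is reached within $11{,}000$ iterations. The iterates of the projected scheme need at least $5\cdot10^{11}-1$.

## VI. Conclusion and Future Research Directions

Minimising PL and proximal PL functions from exact values has complexity $\Theta(n\kappa\log(\Delta/\epsilon))$ once the dimension exceeds an absolute constant. Random search attains this order without constraints. With one extra term in the update, it does so on every closed convex set.

The threshold $n\ge1000$ and the constant in Theorem 1 were not optimised, and the latter is extremely small. Finding the sharp constant is a natural next question. The hard functions have Lipschitz gradients but not Lipschitz Hessians, so the effect of higher-order smoothness is not settled here.

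## Appendix: Auxiliary Lemmas

**Lemma 5.** In every epoch, and for $0\le j\le J$:

(a) $2^p\lambda_2\le\lambda_1$, $\;2^{2p}\lambda_3\le\lambda_2$, and $\lambda_{j+1}/\lambda_{j+2}\ge2^{k_j/30}$.

(b) $\lambda_{j-1}(\lambda_0+\lambda_{j-1})\le8K\lambda_{j+3}^2$.

(c) $5\lambda_{j-1}/\lambda_{j+1}\le\lambda_j/\lambda_{j+3}$.

(d) $\Lambda\ge2^{-1000}K$, and a family of level $j$ contains at most $2^{2k_j}$ leaves.

*Proof.* We have $0.89k_j\le k_{j+1}\le0.9k_j$ for $j\le J+2$, and $p\le0.035k_0$.

Part (a) follows from $k_{j+1}-k_{j+2}\ge0.089k_j$ and $k_2-k_3\ge0.079k_0$.

For (b), use $k_{j-1}\le2k_{j+3}$ when $j\ge1$, and $k_0+2p\le2k_3$ when $j=0$.

For (c), note that $\log_2(\lambda_{j-1}/\lambda_j)\le0.124k_j$, whereas $\log_2(\lambda_{j+1}/\lambda_{j+3})\ge0.169k_j$, and $k_j\ge900$.

For (d), put $q_j=2^{k_j-k_{j+1}}\ge2^{k_j/10}$. Then $\sum_{j<J}3/q_j\le1/2$, so
$$\Lambda=\prod_{j<J}(q_j-3)\ge2^{k_0-k_J-1}\ge2^{-1000}K.$$
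A family has at most $2^{k_{j-1}}$ leaves when $j\ge1$, and at most $p2^{k_0}$ when $j=0$. ∎

**Lemma 6.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$.

(a) For fixed $z$ and $\delta\le1/2$, we have $\Pr(\|z-\theta\|\le\delta)\le(2\delta)^{d-1}$.

(b) Let $b\le d$. Suppose each of $z_1,\dots,z_b$ is a function of the inner products of $\theta$ with the preceding ones. Then $\Pr(\min_s\|z_s-\theta\|\le1/2)\le4b/(3d)$.

*Proof.* In (a), the event is contained in a cap of angular radius $\alpha<\pi/2$ with $\sin\alpha\le2\delta$. The cap has measure $I(\sin\alpha)/(2I(1))$, where $I(r)=\int_0^rs^{d-2}(1-s^2)^{-1/2}\,ds$. Rescaling the integral gives $I(r)\le r^{d-1}I(1)$.

In (b), orthonormalise the $z_s$ as they arrive, inserting an arbitrary new direction whenever one is dependent. Given the earlier measurements, the remaining component of $\theta$ is uniform on a sphere in the orthogonal complement. The $b$ measured coordinates therefore have the same law as $b$ fixed coordinates. So the projection of $\theta$ onto their span has mean squared norm $b/d$. On the event in question this squared norm is at least $3/4$, and Markov's inequality applies. ∎
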